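\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\s}{sp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{cexmp}{Counter-example}[section]

\title{A Short Regret Analysis of Predictive Control\\ in Non-Stationary MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller in a non-stationary Markov Decision Process (MDP) can use forecasts by planning a few steps ahead and executing the first planned action. Zhang, Nakahira and Qu stated a regret bound for this rule in which the truncation error and the influence of distant forecast errors both decay exponentially. We derive such a bound from one scalar recursion, with the same constants and slightly better exponents. Their statement needs two corrections. Its step counts are off by one, and it charges transition errors against the diameter of the true MDP, on the premise that the diameter bounds the span of the predicted values. Two-state examples show that the printed theorem is false on each count. With the steps counted correctly, our theorem covers every MDP and forecast they allow, and it implies their inequality whenever that premise holds or the transition forecasts are exact.
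\end{abstract}

\section{Introduction}

When the rewards and transitions of an MDP change over time, past observations may say little about what to do next. Forecasts, such as those of electricity prices or network traffic, can supply the missing information. \citet{Zhang25} study the most direct way of using them, Model Predictive Dynamic Programming (MPDP), which solves the predicted MDP over a window of $k$ future steps, takes one action, and plans again. Their main result, Theorem~4.1, bounds its dynamic regret under a mixing assumption.

Their proof uses three families of value functions: optimal, truncated, and truncated with forecast errors. It establishes a span contraction for Bellman operators, bounds truncation and forecast errors separately, transfers each bound to $Q$ functions, and then combines the two. This takes ten auxiliary statements. How many of these steps does the result need?

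\textbf{Contribution:} We keep two elementary facts, a total variation inequality and a diameter estimate, and replace the other eight statements by one recursion. The resulting proof of Theorem~\ref{thm:main} takes less than a page, and both facts are proved here as well.

We do not prove the original statement verbatim, because it is false. Its proof asserts that the predicted value functions have span below the true diameter $D$ \citep[proof of Proposition~D.1]{Zhang25}. This need not hold, and the stated bound can then fail by an arbitrarily large factor (Counter-example~\ref{cex:span}). Theorem~\ref{thm:main} uses the actual span, so it needs no added hypothesis, and it gives the original inequality whenever the assertion is true. We also correct two step counts (Section~\ref{sec:guarantee}).

The key step is to track a quantity slightly larger than the span of the value error. It also dominates the loss of the chosen action, yet it satisfies the recursion one would prove for the span. Forecast errors are the inputs of this recursion, truncation is its terminal value, and its initial value bounds the regret per step.

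\subsection{Related Works}

\textbf{Predictive control of non-stationary MDPs.} \citet{Alden92} showed that an ergodicity coefficient plays the role of a discount factor in rolling-horizon error bounds. Apart from \citet{Zhang25}, the closest works are \citet{Musavi26a} and \citet{Musavi26b}, which adapt that analysis to intermittent replanning. They use a multi-stage lemma comparing the value functions of two models, and treat the first action separately. Both count steps as we do, and Theorem~1 of \citet{Musavi26a} already multiplies transition errors by the span of the planner's values. That form of the bound is therefore not ours. We add the single recursion that includes the action loss, and the examples showing that the original form fails.

\textbf{Error propagation in dynamic programming.} Our ingredients are classical. Bounding a value error from above along one policy and from below along another is the basis of span contraction \citep[Section~6.6]{Puterman94} and of the analysis of approximate value iteration \citep{Munos05,Farahmand10}. It also occurs inside the lemmas of \citet{Zhang25}. We split the model error as in the simulation lemma \citep{Kearns02} and sum the losses by the performance difference identity \citep{Kakade02}. The diameter estimate is Proposition~3.3 of \citet{Zhang25}, and its idea appears in \citet{Jaksch10}.

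\section{Problem Formulation}

The state space $\mathcal S$ and action space $\mathcal A$ are finite. At times $t=0,\dots,T-1$ the learner sees $s_t$, chooses $a_t$, earns $r_t(s_t,a_t)\in[0,1]$, and moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. Write $(P_tv)(s,a)=\sum_{s'}P_t(s'|s,a)v(s')$, and let $P_t^\pi$ be the transition matrix at time $t$ of a Markov policy $\pi$. The optimal values satisfy
\[
V_T^*=0,\qquad Q_t^*=r_t+P_tV_{t+1}^*,\qquad V_t^*(s)=\max_aQ_t^*(s,a).
\]
Let $\pi^*$ be an optimal Markov policy, that is, one supported on the maximizing actions.

At time $t$ the learner is given a reward function $\hat r_{t+\ell|t}$ and a transition kernel $\hat P_{t+\ell|t}$ for each $0\le\ell\le k$ with $t+\ell<T$.

\begin{assumption}[prediction error]\label{as:error}
For all such $t,\ell$ and all $s,a$,
\[
|\hat r_{t+\ell|t}(s,a)-r_{t+\ell}(s,a)|\le\epsilon_\ell,\qquad
\|\hat P_{t+\ell|t}(\cdot|s,a)-P_{t+\ell}(\cdot|s,a)\|_{\TV}\le\delta_\ell,
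\]
where $\|\mu-\nu\|_{\TV}=\frac12\sum_s|\mu(s)-\nu(s)|=1-\sum_s\min\{\mu(s),\nu(s)\}$.
\end{assumption}

The dynamic regret of an algorithm started at $s_0$ is
\[
\mathcal R(\mathrm{ALG})=V_0^*(s_0)-\E^{\mathrm{ALG}}\sum_{t=0}^{T-1}r_t(s_t,a_t).
\]

\section{Preliminary}

\subsection{Span Semi-norm and Mixing}

Let $\s(v)=\max v-\min v$. Probability vectors $\mu,\nu$ satisfy
\begin{equation}\label{eq:tv}
|\mu v-\nu v|\le\|\mu-\nu\|_{\TV}\,\s(v).
\end{equation}
Indeed, subtracting $\min\{\mu,\nu\}$ from both leaves two nonnegative vectors of mass $\theta=\|\mu-\nu\|_{\TV}$, and each of them integrates $v$ to a number in $[\theta\min v,\theta\max v]$.

\begin{assumption}[mixing]\label{as:mix}
There are an integer $J\ge1$ and $\gamma\in[0,1)$ such that, for every Markov policy $\pi$ and $0\le t\le T-J$, each row of $P_t^{\pi^*}\cdots P_{t+J-1}^{\pi^*}$ is within total variation distance $\gamma$ of each row of $P_t^{\pi}\cdots P_{t+J-1}^{\pi}$.
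\end{assumption}

In the language of \citet{Zhang25}, the overlap $\eta(\pi,\pi^*)$ over $J$ transitions is at least $1-\gamma$. We set $\gamma^0=1$ also when $\gamma=0$.

\subsection{Diameter}

\begin{defn}[\citealp{Zhang25}]
Let $d_t$ be the least $\tau\ge1$ such that $s_{t+\tau}$ maximizes $V_{t+\tau}^*$. The \emph{diameter} is
\[
D=\max_s\,\inf_\pi\,\max_{t<T}\,\E^\pi[d_t\mid s_t=s].
\]
\end{defn}

Every state maximizes $V_T^*$, so $1\le d_t\le T-t$.

\begin{proposition}\label{prop:diam}
For every $t$, $\s(V_t^*)\le D$.
\end{proposition}

Appendix~\ref{app:diam} contains the short proof.

\section{Main Results}

\subsection{Algorithm Design}

We analyze MPDP without modification. At time $t$ it sets $n=\min\{k+1,T-t\}$ and $\hat V_n=0$, and computes for $\ell=n-1,\dots,0$
\[
\hat Q_\ell=\hat r_{t+\ell|t}+\hat P_{t+\ell|t}\hat V_{\ell+1},\qquad
\hat V_\ell(s)=\max_a\hat Q_\ell(s,a),\qquad
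\hat\pi_\ell(s)\in\arg\max_a\hat Q_\ell(s,a).
\]
It then plays $a_t=\hat\pi_0(s_t)$. The dependence of these objects on $t$ is suppressed. Let
\[
H=\max_{t<T}\,\max_{1\le\ell\le n}\s(\hat V_\ell),
\]
a number that can be read off from the algorithm's own computations.

\subsection{Regret Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:error} and~\ref{as:mix},
\begin{equation}\label{eq:main}
\mathcal R(\mathrm{MPDP})\le T\gamma^{\lfloor(k+1)/J\rfloor}D
+2T\sum_{\ell=0}^k\gamma^{\lfloor\ell/J\rfloor}(\epsilon_\ell+\delta_\ell H).
\end{equation}
\end{theorem}

The inequality in Theorem~4.1 of \citet{Zhang25} follows by comparing coefficients.

\begin{corollary}\label{cor:original}
Suppose in addition that $H\le D$, or that all $\delta_\ell$ vanish. Then, with $q=\lfloor k/J\rfloor$,
\begin{equation}\label{eq:original}
\begin{split}
\mathcal R(\mathrm{MPDP})\le{}&T\gamma^qD+2T(\epsilon_0+\delta_0D)
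+2T\sum_{i=0}^{\lceil k/J\rceil-1}\gamma^i\sum_{j=1}^J(\epsilon_{iJ+j}+\delta_{iJ+j}D)\\
&+2T\gamma^q\sum_{j=1}^{k-qJ}(\epsilon_{qJ+j}+\delta_{qJ+j}D),
\end{split}
\end{equation}
where tolerances with index above $k$ are any nonnegative numbers. In particular, exact forecasts give $\mathcal R(\mathrm{MPDP})\le T\gamma^{\lfloor k/J\rfloor}D$.
\end{corollary}

\begin{proof}
In both cases $\delta_\ell H\le\delta_\ell D$. Each $\ell\in\{1,\dots,k\}$ occurs as $iJ+j$ in the double sum, and $\lfloor\ell/J\rfloor\ge i$. So every term of \eqref{eq:main} is at most its counterpart in \eqref{eq:original}, whose other terms are nonnegative.
\end{proof}

Corollary~\ref{cor:original} differs from the printed theorem in two ways, and Appendix~\ref{app:cex} shows that neither change can simply be undone. First, the premise $H\le D$, which the original proof uses, is now explicit. Second, $J$ counts transitions and $T$ counts decisions, whereas the printed definitions run over $t,\dots,t+J$ and $0,\dots,T$. With those ranges taken literally, our bounds hold with $J+1$ in place of $J$ and an added $2\epsilon_0$ for the final decision.

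If a bound free of $H$ is preferred, the same proof provides one for arbitrary forecasts; see Appendix~\ref{app:noH}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

There are three steps. We compare the two Bellman equations, iterate the comparison to bound the loss of one decision, and add up the losses. Fix $t$, and put
\[
e_\ell=V_{t+\ell}^*-\hat V_\ell,\qquad
g_\ell(s)=V_{t+\ell}^*(s)-Q_{t+\ell}^*(s,\hat\pi_\ell(s))\ge0,\qquad
c_\ell=\epsilon_\ell+\delta_\ell H,
\]
with $g_n=0$. Thus $e_\ell$ is the value error and $g_\ell$ is the loss of the planned action. We track
\[
w_\ell=\max e_\ell-\min(e_\ell-g_\ell),
\]
which is at least $\s(e_\ell)$ and at least $g_\ell(s)$ for every $s$.

\textbf{Step 1: One-step comparison.} For $\ell<n$, subtracting the definitions of $Q^*$ and $\hat Q$ gives
\begin{equation}\label{eq:split}
Q_{t+\ell}^*-\hat Q_\ell=P_{t+\ell}\,e_{\ell+1}
+\Big[r_{t+\ell}-\hat r_{t+\ell|t}+(P_{t+\ell}-\hat P_{t+\ell|t})\hat V_{\ell+1}\Big].
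\end{equation}
By Assumption~\ref{as:error} and \eqref{eq:tv}, the bracket is at most $c_\ell$ in absolute value. At a state $s$, the left side is at least $e_\ell(s)$ for an optimal action, and equals $e_\ell(s)-g_\ell(s)$ for the action $\hat\pi_\ell(s)$. Let $A_\ell$ and $B_\ell$ be the \emph{true} transition matrices at time $t+\ell$ under $\pi^*$ and $\hat\pi_\ell$, respectively. Then, componentwise,
\begin{equation}\label{eq:sandwich}
e_\ell\le A_\ell e_{\ell+1}+c_\ell,\qquad
e_\ell\ge e_\ell-g_\ell\ge B_\ell e_{\ell+1}-c_\ell.
\end{equation}

\textbf{Step 2: Bounding the loss of one decision.} Let $1\le m\le\min\{J,n-\ell\}$ and $C=c_\ell+\dots+c_{\ell+m-1}$. Stochastic matrices preserve order and constants, so iterating \eqref{eq:sandwich} gives
\[
e_\ell\le A_\ell\cdots A_{\ell+m-1}\,e_{\ell+m}+C,\qquad
e_\ell-g_\ell\ge B_\ell\cdots B_{\ell+m-1}\,e_{\ell+m}-C.
\]
A row of the first product and a row of the second are at distance at most $\gamma$ if $m=J$, by Assumption~\ref{as:mix}, and at most $1$ otherwise. Evaluate the first inequality at a maximizer of $e_\ell$ and the second at a minimizer of $e_\ell-g_\ell$, and subtract. By \eqref{eq:tv} and $\s(e_{\ell+m})\le w_{\ell+m}$,
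\begin{equation}\label{eq:rec}
w_\ell\le2(c_\ell+\dots+c_{\ell+m-1})+\gamma^{\lfloor m/J\rfloor}w_{\ell+m}.
\end{equation}
Apply this from $\ell=0$ in blocks of length $J$, the last block possibly shorter:
\begin{equation}\label{eq:loss}
g_0(s)\le w_0\le2\sum_{\ell=0}^{n-1}\gamma^{\lfloor\ell/J\rfloor}c_\ell+\gamma^{\lfloor n/J\rfloor}w_n .
\end{equation}
Here $w_n=\s(V_{t+n}^*)$. If $n=k+1$, then $w_n\le D$ by Proposition~\ref{prop:diam}. Otherwise $t+n=T$ and $w_n=0$. In both cases the last term of \eqref{eq:loss} is at most $\gamma^{\lfloor(k+1)/J\rfloor}D$.

\textbf{Step 3: Summing the losses.} Since $\E\,Q_t^*(s_t,a_t)=\E[r_t(s_t,a_t)+V_{t+1}^*(s_{t+1})]$, telescoping gives
\[
\mathcal R(\mathrm{MPDP})=\sum_{t=0}^{T-1}\E\big[V_t^*(s_t)-Q_t^*(s_t,a_t)\big].
\]
The $t$-th bracket is $g_0(s_t)$ for the plan made at time $t$. Bounding each by \eqref{eq:loss} proves \eqref{eq:main}. \qed

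\section{Conclusion}

The regret analysis of MPDP reduces to the recursion \eqref{eq:rec}. One of the two policies in it is always $\pi^*$, which is exactly the comparison that the mixing assumption provides. The argument also shows why the two kinds of forecast error behave differently. A reward error is damped by the true dynamics. A transition error is damped at the same rate, but is first multiplied by the span of the predicted values, which the true diameter does not control.

\appendix

\section{Diameter}\label{app:diam}

\begin{proof}[Proof of Proposition~\ref{prop:diam}]
The case $t=T$ is trivial. Let $M_t=\max V_t^*$. Rewards are at most $1$, so $M_t\le1+M_{t+1}$. From state $s$ at time $t<T$, follow any policy $\pi$ for $d_t$ steps and then switch to $\pi^*$. Rewards are nonnegative, so
\[
V_t^*(s)\ge\E^\pi[M_{t+d_t}\mid s_t=s]\ge M_t-\E^\pi[d_t\mid s_t=s].
\]
Optimizing over $\pi$ gives $V_t^*(s)\ge M_t-D$.
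\end{proof}

\section{Bounds in terms of the diameter alone}\label{app:noH}

This appendix is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:original}.

\begin{proposition}
Let Assumptions~\ref{as:error} and~\ref{as:mix} hold.
\begin{enumerate}
\item Inequality \eqref{eq:main} remains true when $H$ is replaced by $D$ and every power $\gamma^p$ is replaced by
\[
\prod_{i=0}^{p-1}\min\Big\{1,\ \gamma+2\sum_{j=iJ}^{iJ+J-1}\delta_j\Big\}.
\]
\item If the predicted kernels in each window also satisfy Assumption~\ref{as:mix}, with the same $\pi^*,J,\gamma$, then \eqref{eq:main} holds with $D$ in place of $H$. Hence \eqref{eq:original} holds.
\item If $\epsilon_\ell,\delta_\ell\le(1-\gamma)/(4J)$ for all $\ell$, then $H\le5D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace \eqref{eq:split} by the identity
\[
Q_{t+\ell}^*-\hat Q_\ell=\hat P_{t+\ell|t}\,e_{\ell+1}
+\Big[r_{t+\ell}-\hat r_{t+\ell|t}+(P_{t+\ell}-\hat P_{t+\ell|t})V_{t+\ell+1}^*\Big].
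\]
Section~\ref{sec:proof} now applies with $c_\ell=\epsilon_\ell+\delta_\ell D$ and with $A_\ell,B_\ell$ formed from the predicted kernels. This proves part~2. In general, changing the factor with index $j$ in a product from true to predicted moves each row by at most $\delta_j$ in total variation. Over a full block, the rows of the two predicted products are therefore within $\gamma+2\sum_j\delta_j$ of each other, which proves part~1.

For part~3, return to the original recursion \eqref{eq:rec} and start it at an arbitrary $\ell$. This gives
\[
\s(e_\ell)\le D+\frac{2J}{1-\gamma}\max_j(\epsilon_j+\delta_jH)\le D+\frac{1+H}{2}.
\]
Since $\s(\hat V_\ell)\le D+\s(e_\ell)$, we get $H\le2D+(1+H)/2$, so $H\le4D+1\le5D$.
\end{proof}

\section{Counter-examples to the uncorrected bound}\label{app:cex}

The first example shows that Assumptions~\ref{as:error} and~\ref{as:mix} alone do not imply \eqref{eq:original}, even up to a constant factor.

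\begin{cexmp}[forecasts that do not mix]\label{cex:span}
Fix $m\ge8$, and let $k=m+4^m$ and $T=2k$. Take $\mathcal S=\mathcal A=\{0,1\}$ and, at all times,
\[
P(1|s,a)=\frac{s+a}{4},\qquad r(s,a)=\frac{1+s-a}{2}.
\]
Every transition leads to state $0$ with probability at least $1/2$, so Assumption~\ref{as:mix} holds with $J=1$ and $\gamma=1/2$. For a vector $v$ with $h=v(1)-v(0)$,
\begin{equation}\label{eq:example}
(r+Pv)(s,a)=v(0)+\frac12+s\Big(\frac12+\frac h4\Big)+a\Big(\frac h4-\frac12\Big).
\end{equation}
A Bellman step therefore sends $h$ to $1/2+h/4$, and it strictly prefers action $1$ when $h>2$. Starting from $V_T^*=0$, we find $V_t^*(1)-V_t^*(0)\in[1/2,2/3]$ for all $t<T$. Thus action $1$ always loses at least $1/2-1/6=1/3$. Also, state $1$ always maximizes $V_t^*$, and action $1$ reaches it with probability at least $1/4$ per step, so $D\le4$.

Let all reward forecasts be exact, and let the transition forecasts be exact for $\ell<m$. For $\ell\ge m$, let them predict that the state never changes. Assumption~\ref{as:error} holds with $\delta_\ell=1$ for $\ell\ge m$ and all other tolerances zero. The right side of \eqref{eq:original} is at most
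\[
4T\,2^{-k}+8T\sum_{\ell=m}^k2^{1-\ell}<2^{5-m}T\le T/8.
\]

At each time $t<k$ the window has full length $n=k+1$. Write $\hat h_\ell=\hat V_\ell(1)-\hat V_\ell(0)$. For $m\le\ell\le k$ we have $\hat h_\ell=\hat h_{\ell+1}+1/2$, so $\hat h_m=(k+1-m)/2>4^m/2$. By \eqref{eq:example}, $\hat h_1\ge4^{1-m}\hat h_m>2$, and MPDP plays action $1$. The identity in Step~3 gives
\[
\mathcal R(\mathrm{MPDP})\ge k/3=T/6.
\]
This contradicts \eqref{eq:original}, by a factor that tends to infinity with $m$.

The same estimates hold under the literal index ranges of \citet{Zhang25}, because a product of two transition matrices also puts mass at least $1/2$ on state $0$. Their strict error inequalities are met by replacing the zero tolerances with sufficiently small positive ones.
\end{cexmp}

The second example shows that the step counts need correcting as well.

\begin{cexmp}[literal index ranges]
Let decisions be made at times $0,\dots,T$, and let the mixing condition concern products of $J+1$ matrices. Take $\mathcal S=\mathcal A=\{0,1\}$, $k=20$, $T=21$, and exact forecasts. The first transition sets $s_1=a_0$. At odd times the state is reset to $0$ with probability $1/2$ and is otherwise kept. At positive even times it is kept. Any two consecutive transitions end in state $0$ with probability at least $1/2$, so the literal condition holds with $J=1$ and $\gamma\le1/2$.

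Let $r_0(s,a)=2^{-11}(1-a)$ and $r_{21}(s,a)=s$, with all other rewards zero. At time $0$, action $1$ is worth $2^{-10}$ and action $0$ is worth $2^{-11}$. MPDP does not yet see $r_{21}$, so it chooses action $0$ and has regret $2^{-11}=512\cdot2^{-20}$. Since $D\le22$, the printed bound is $T\gamma^kD\le462\cdot2^{-20}$.

For the count of decisions, take a single state, so that $\gamma=0$, and let $k=J=1$. Let two actions have rewards $0$ and $x<2\epsilon_0\le1$, and set all other tolerances to zero. A forecast can rank the current rewards in the wrong order at each of the times $0,\dots,T$. The regret $(T+1)x$ then exceeds the printed bound $2T\epsilon_0$ when $x$ is close to $2\epsilon_0$.
\end{cexmp}

\end{document}
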